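\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\HH{\mathcal{H}}
\def\VV{\mathcal{V}}
\def\ox{\overline{x}}
\def\ow{\overline{w}}
\def\oz{\overline{\zeta}}
\def\e{\varepsilon}

\title{A Two-Thirds Moment Threshold for Distributed Annealing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The paper determines when the consensus weight in the distributed annealing algorithm of Swenson, Kar, Poor, and Moura can be held constant. The graphs are undirected and i.i.d., and the weight is assumed only to make noise-free averaging converge exponentially fast, almost surely. Let $\kappa$ be the supremum of the orders $p$ for which averaging is stable in $p$-th moment. With the original step size and cooling schedule, consensus holds almost surely if and only if $\kappa>2$. Global optimization has a different threshold. If $\kappa>2/3$ and the annealing constant is large enough, the algorithm converges in probability to the global minima of every objective in the original class. If $\kappa\le 2/3$, that class contains a scalar objective for which it converges in probability to a non-global local minimum, whatever the annealing constant. With larger steps $t^{-\nu}$, even mean-square stable weights can fail. For a family of scalar double wells, with identical local objectives, exact gradients, $2/3<\kappa<\infty$ and $\nu<2/(3\kappa)$, we find the exact critical cooling constant. It exceeds the classical constant by the factor $(1-\nu)/(\nu(3\kappa/2-1))$.
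\end{abstract}

\section{Introduction}
In this paper we ask how strongly the agents in a distributed annealing algorithm may be coupled. There are $N\ge2$ agents. Agent $n$ knows a smooth, possibly nonconvex function $U_n:\R^d\to\R$, and the goal is a global minimum of $U=\frac1N\sum_n U_n$. Swenson, Kar, Poor, and Moura \cite{skpm} proposed the recursion
\begin{equation}\label{eq:alg}
x_n(t+1)=x_n(t)-\beta_t\sum_{l\in\Omega_n(t)}\big(x_n(t)-x_l(t)\big)-\alpha_t\big(\nabla U_n(x_n(t))+\zeta_n(t)\big)+\gamma_t w_n(t).
\end{equation}
Here $\Omega_n(t)$ is the neighborhood of $n$ in a random undirected graph, $\zeta_n(t)$ is gradient noise, and $w_n(t)$ is injected Gaussian noise. Their weights are $\alpha_t=c_\alpha/t$, $\gamma_t=c_\gamma/\sqrt{t\log\log t}$ and $\beta_t=c_\beta/t^{\tau_\beta}$ with $0<\tau_\beta<1/2$. They prove that the agents agree almost surely (a.s.), and deduce convergence in probability to the global minima when $c_\gamma$ is large enough.

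The messages in \eqref{eq:alg} are noiseless, so there is no evident need for $\beta_t$ to vanish. We study the excluded endpoint $\beta_t\equiv\beta$. On a fixed graph, a constant weight either contracts the disagreement at every step or makes averaging fail. On a random graph there is a third possibility: a weight suited to the typical sparse graph overshoots on an occasional dense one, and averaging still converges exponentially fast. This can happen at the weight that is optimal in mean square (Example~\ref{ex:er}). We measure the overshoot by the supremum $\kappa\in(0,\infty]$ of the orders $p$ for which noise-free averaging is stable in $p$-th moment. Mean-square stability is the condition $\kappa>2$.

Our main contribution is the exact range of $\kappa$ in which the result of \cite{skpm} survives. With $\alpha_t$, $\gamma_t$ and the class of objectives as in \cite{skpm}, we show the following.
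\begin{enumerate}
\item[(i)] Consensus holds a.s.\ if and only if $\kappa>2$ (Theorem~\ref{th:cons}). An argument that passes through a.s.\ consensus must therefore stop at mean-square stability.
\item[(ii)] For $c_\gamma$ large enough, convergence to the global minima nevertheless holds whenever $\kappa>2/3$ (Theorem~\ref{th:main}).
\item[(iii)] For \emph{every} graph distribution and weight with $0<\kappa\le2/3$, there is a scalar objective on which all agents converge in probability to a non-global local minimum, for all $c_\alpha,c_\gamma$ and all initial conditions (Theorem~\ref{th:main}).
\end{enumerate}
The same effect limits how far the algorithm can be accelerated by larger steps $\alpha_t=c_\alpha t^{-\nu}$. Theorem~\ref{th:fast} treats a family of scalar double wells, with identical local objectives, exact gradients, and temperature $\Theta/\log t$. Let $D$ be the depth of the non-global well. If $\kappa=\infty$, the classical condition $\Theta>D/(1-\nu)$ suffices. If $2/3<\kappa<\infty$ and $\nu<2/(3\kappa)$, the critical value is instead $D/(\nu(3\kappa/2-1))$, and below it the agents converge to the wrong well.

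The exponent $2/3$ has a short explanation. The disagreement is about $\gamma_t$ times a variable that exceeds $H$ with probability of order $H^{-\kappa}$. The consensus step preserves the network average, so a burst of disagreement reaches the average only through the gradients, with a factor $\alpha_t$. A displacement of order one requires $H\approx1/(\alpha_t\gamma_t)\approx t^{3/2}$, and $\sum_t t^{-3\kappa/2}$ converges exactly when $\kappa>2/3$. At $\kappa=2/3$, such displacements occur at rate $(\log\log t)^{-1/3}$ per unit of $\log t$. This is rare enough for the agents to settle in a well, but much more frequent than Gaussian barrier crossings, whose rate is a negative power of $\log t$.

\bigskip
\noindent\textbf{Related Work}.
The centralized theory behind \eqref{eq:alg} is due to Gelfand and Mitter \cite{gm}. The algorithm is applied to localization in \cite{skpm2}, the gradient-dissimilarity condition is relaxed in \cite{ssp}, and \cite{survey} surveys the fixed-graph theory. To our knowledge, none of this work treats random mixing matrices that continue to overshoot. For averaging over random links, mean-square stability is characterized in \cite{pbe,wu}. Mean-square contraction is also the usual hypothesis for decentralized stochastic gradient methods \cite{kol}.

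The closest phenomenon is that of Wang and Elia \cite{we}, who show that mean-square instability can turn the agreement value of a noisy averaging system with fading links into a L\'evy flight. There the linear dynamics move the agreement value. Here they preserve it, and the threshold for optimization is not the second moment. Power tails of random linear recursions go back to Kesten \cite{kesten}. They are found in decentralized stochastic gradient descent in \cite{ghsyz}, where the multiplicative noise comes from the data. Our tail bounds are of Kesten's type, and we prove them directly because our matrices may be singular, reducible or lattice valued. The homogeneous function in Lemma~\ref{lm:prod} adapts the extremal norms of Protasov \cite{prot}. It is known that heavy-tailed jumps select wells without regard to depth \cite{ip}. The role of depth under Gaussian noise and in annealing is classical \cite{fw,hajek}.

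\bigskip
\noindent\textbf{Organization}.
Section~\ref{sec:alg} sets up the recursion and defines $\kappa$. Section~\ref{sec:int} gives the assumptions, the tail bounds and the consensus theorem, and recalls the theorem of \cite{gm}. Section~\ref{sec:main} proves the main results.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\wedge$ and $\vee$ for minimum and maximum, and $z_+=z\vee0$. An overbar on $x$, $\zeta$ or $w$ denotes the average over the agents. The letters $c,C>0$ and $\lambda\in(0,1)$ denote constants that do not depend on time and may change between lines. We let $\mathcal C^\perp\subset\R^{Nd}$ be the subspace of vectors whose $N$ blocks sum to zero, and $P$ the orthogonal projection onto it. ``With high probability'' (w.h.p.) means with probability tending to one as the terminal time $T$ tends to infinity.

\section{Algorithm}\label{sec:alg}
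Fix $\beta_t\equiv\beta>0$ and deterministic initial conditions in \eqref{eq:alg}. Let $x_t,\zeta_t,w_t$ and $\nabla\overline U(x_t)$ stack the vectors $x_n(t),\zeta_n(t),w_n(t)$ and $\nabla U_n(x_n(t))$. Let $L_t$ be the graph Laplacian at time $t$, and let $A_t$ be the restriction of the symmetric matrix $I-\beta L_t\otimes I_d$ to $\mathcal C^\perp$. The average $\ox_t$ and the disagreement $y_t=Px_t$ satisfy
\begin{align}
\ox_{t+1}&=\ox_t-\alpha_t\big(\nabla U(\ox_t)+R_t+\oz_t\big)+\gamma_t\ow_t,\label{eq:avg}\\
y_{t+1}&=A_ty_t-\alpha_tP\big(\nabla\overline U(x_t)+\zeta_t\big)+\gamma_tPw_t,\label{eq:dis}
\end{align}
where $R_t=\frac1N\sum_n\big(\nabla U_n(x_n(t))-\nabla U_n(\ox_t)\big)$.

The $L_t$ will be i.i.d. Put $\Pi_{t,s}=A_{t-1}\cdots A_s$, $\Pi_{s,s}=I$ and $\Pi_k=\Pi_{k,0}$, and define
\[
\rho(p)=\lim_{k\to\infty}\big(\E\|\Pi_k\|^p\big)^{1/k}=\inf_{k\ge1}\big(\E\|\Pi_k\|^p\big)^{1/k},\qquad \kappa=\sup\{p>0:\rho(p)<1\},
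\]
with $\sup\emptyset=0$. The limit equals the infimum by submultiplicativity. By H\"older's inequality, $\rho(p)^{1/p}$ is nondecreasing, and $\rho$ is either identically zero or positive and log-convex on $(0,\infty)$. In particular $\rho$ is continuous. Hence $\rho(\kappa)=1$ if $0<\kappa<\infty$, and
\begin{equation}\label{eq:geo}
\E\|\Pi_k\|^p\le C\lambda^k\qquad\text{for each }p\in(0,\kappa).
\end{equation}
Thus $\kappa>2/3$ means precisely that $\rho(2/3)<1$.

\begin{example}
Index eight agents by $\mathbb Z_2^3$ and take $\beta=1/2$. With probability $q<1$ the graph is complete. Otherwise it is the matching $n\leftrightarrow n+e$, with $e\ne0$ uniform. Each nontrivial character is an eigenvector of $A_t$, with eigenvalue $-3$, $1$ or $0$, and $\rho(p)=3^pq+\frac37(1-q)$. Noise-free averaging reaches the exact average in finite time a.s. However, $\kappa>2$ only for $q<1/15$, and $\kappa>2/3$ only for $q<4/(7\cdot3^{2/3}-3)\approx0.346$.
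\end{example}

\begin{example}\label{ex:er}
Let each link of the complete graph be present independently with probability $q\in(0,1)$. Then $\E A_t^2=\big(1-2\beta qN+\beta^2qN(qN+2-2q)\big)I$. This is smallest at $\beta=1/(qN+2-2q)$, where $\kappa>2$. If $q<(N-4)/(2N-4)$, this weight has $\beta N>2$. Since $\rho(p)\ge q^{N(N-1)/2}(\beta N-1)^p$, it then gives $\kappa<\infty$.
\end{example}

\section{Intermediate Results}\label{sec:int}
Section~\ref{sec:tech} studies the linear part of \eqref{eq:dis}. Section~\ref{sec:cons} shows that this part governs the disagreement. Section~\ref{sec:gm} recalls the centralized theorem.

\subsection{Technical Results}\label{sec:tech}
Let $\HH_t=\sigma(L_s,\zeta_s,w_s:s<t)$. All weights are positive.

\begin{assumption}\label{as:obj}
Each $U_n$ is $C^2$ with Lipschitz gradient, and $\nabla U_n-\nabla U$ is bounded.
\end{assumption}
\begin{assumption}\label{as:noise}
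The $L_t$ are identically distributed Laplacians of simple undirected graphs, $w_t$ is standard Gaussian in $\R^{Nd}$, and $L_t$, $w_t$, $\HH_t$ are mutually independent. Also $\E[\zeta_t|\HH_t]=0$ and $\E[\|\zeta_t\|^2|\HH_t]\le C$.
\end{assumption}
\begin{assumption}\label{as:kappa}
$\kappa>0$.
\end{assumption}
Assumption~\ref{as:kappa} is equivalent to negativity of the top Lyapunov exponent of $\{A_t\}$. It says that noise-free averaging converges exponentially fast a.s. We use one of two schedules, the first being that of \cite{skpm}.
\begin{assumption}\label{as:slow}
For large $t$, $\alpha_t=c_\alpha/t$ and $\gamma_t=c_\gamma/\sqrt{t\log\log t}$.
\end{assumption}
\begin{assumption}\label{as:fast}
For large $t$, $\alpha_t=c_\alpha t^{-\nu}$ and $\gamma_t^2=2N\alpha_t\e_t$, where $0<\nu<1$ and $\e_t=\Theta/\log t$.
\end{assumption}

At the threshold we cannot afford to lose even a factor $\log t$, so the next two lemmas give bounds that are sharp up to constants. Both use only Assumptions~\ref{as:noise}--\ref{as:kappa}. Since $A_t$ takes finitely many values, $\|A_t\|\le M$ for some $M\ge1$.

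\begin{lemma}\label{lm:prod}
If $\kappa<\infty$, then
\begin{align}
\sum_{k\ge0}\PP(\|\Pi_k\|>H)&\le CH^{-\kappa}&&\text{for }H>0,\label{eq:green}\\
\PP\big(\max_{k\le m}\|\Pi_k\|>H\big)&\ge cH^{-\kappa}&&\text{for }H\ge2,\ m\ge C\log H.\label{eq:hit}
\end{align}
\end{lemma}
\begin{proof}
The values taken by $A_t$ with positive probability are symmetric. Hence $\mathcal C^\perp$ is an orthogonal sum of minimal subspaces $\VV$ that are invariant under all of them. Define $\rho_\VV$ as $\rho$, using the restrictions to $\VV$. Then $\max_\VV\rho_\VV(\kappa)=\rho(\kappa)=1$.

Suppose $\rho_\VV(\kappa)=1$. For $0<s<1$ and $y\in\VV$, put $h_s(y)=\sum_{k\ge0}s^k\E\|\Pi_ky\|^\kappa$, so that
\[
s\,\E h_s(A_0y)=h_s(y)-\|y\|^\kappa.
\]
Since $\E\|\Pi_k|_\VV\|^\kappa\ge1$ for all $k$, the maximum $m_s$ of $h_s$ on the unit sphere is at least $c/(1-s)$. The functions $(h_s/m_s)^{1/(\kappa\vee1)}$ are even, subadditive and bounded by $\|y\|^{\kappa\wedge1}$, so they are equicontinuous. Along a sequence $s\uparrow1$, $h_s/m_s$ therefore converges locally uniformly to a function $h$. This function is homogeneous of degree $\kappa$, has maximum one on the unit sphere, and satisfies $\E h(A_0y)=h(y)$. Its zero set is a subspace by subadditivity, and is invariant by the last identity. Minimality makes it trivial, so $c\|y\|^\kappa\le h(y)\le\|y\|^\kappa$.

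Let $e\in\VV$ be a unit vector, $H\ge1$, and $\tau=\min\{k:\|\Pi_ke\|>H\}$. The martingale $h(\Pi_{k\wedge\tau}e)$ is bounded by $(MH)^\kappa$, and $\Pi_k\to0$ a.s.\ by \eqref{eq:geo}. Thus $h(e)=\E[h(\Pi_\tau e);\tau<\infty]$, which gives
\[
cH^{-\kappa}\le\PP(\tau<\infty)\le CH^{-\kappa}.
\]
Since $\PP(m<\tau<\infty)\le C\lambda^m$ by \eqref{eq:geo}, we obtain \eqref{eq:hit}. The strong Markov property and \eqref{eq:geo} give
\[
\sum_k\PP(\|\Pi_ke\|>H)\le\PP(\tau<\infty)\sum_k\PP(M\|\Pi_k\|>1)\le CH^{-\kappa}.
\]
If $\rho_\VV(\kappa)<1$, the same bound follows from Markov's inequality. Summing over an orthonormal basis adapted to the decomposition proves \eqref{eq:green} for $H\ge\sqrt{Nd}$. For smaller $H$, use \eqref{eq:geo} and $H^{-p}\le CH^{-\kappa}$.
\end{proof}

Define the linear process
\begin{equation}\label{eq:Y}
Y_0=0,\qquad Y_{t+1}=A_tY_t+Pw_t,\qquad\text{so that}\quad Y_t=\sum_{j<t}\Pi_{t,j+1}Pw_j.
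\end{equation}
For $p>0$ let $[X]_p=(\E\|X\|^p)^{1/(p\vee1)}$. This quantity is subadditive in $X$.

\begin{lemma}\label{lm:Y}
The following hold uniformly in $t$.
\begin{enumerate}
\item[(i)] If $p<\kappa$, then $\E\|Y_t\|^p\le C$.
\item[(ii)] If $\kappa<\theta\le1$, then $\E[1\wedge s\|Y_t\|^\theta]\le Cs^{\kappa/\theta}$ for all $s>0$.
\item[(iii)] If $\kappa<\infty$, $H\ge2$ and $k\ge C\log H$, then
$\PP\big(\max_{t<s\le t+k}\|Y_s\|>H\mid\HH_t\big)\ge c\,(1\wedge kH^{-\kappa})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from \eqref{eq:Y}, \eqref{eq:geo} and subadditivity of $[\cdot]_p$. For (ii), the function $z\mapsto1\wedge sz^\theta$ is subadditive on $[0,\infty)$. By \eqref{eq:green}, the expectation is therefore at most
\[
\int_0^1\sum_{j<t}\PP\big(\|\Pi_{t,j+1}\|\,\|w_j\|>(z/s)^{1/\theta}\big)\,dz\le C\,\E\|w_0\|^\kappa\int_0^1(s/z)^{\kappa/\theta}dz.
\]

For (iii), let $B_s=\max_{t<i\le s}\|\Pi_{s,i}\|$. These variables are independent of $\HH_t$. By transposition, $B_s$ has the law of $\max_{j<s-t}\|\Pi_j\|$. Let $Z$ count the $s\in(t,t+k]$ with $B_s>H$. Then $\E Z\ge ckH^{-\kappa}$ by \eqref{eq:hit}. At the first time $\tau$ with $B_\tau>H$ we have $B_\tau\le MH$, so
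\[
B_{\tau+j}\le MH\|\Pi_{\tau+j,\tau}\|\vee\max_{\tau\le i\le\tau+j}\|\Pi_{\tau+j,i}\|.
\]
The matrices $A_\tau,A_{\tau+1},\dots$ are again i.i.d. Hence \eqref{eq:geo} and \eqref{eq:green} give $\E Z\le C(1+kH^{-\kappa})\PP(Z>0)$, and so $\PP(Z>0)\ge c(1\wedge kH^{-\kappa})$.

Now condition on $\HH_t$ and on all the graphs, and suppose $Z>0$. Then $Y_\tau$ is Gaussian, and its covariance dominates $\Pi_{\tau,i}\Pi_{\tau,i}^\top$ for every $i\in(t,\tau]$. In some direction its standard deviation exceeds $H$. Whatever its mean, $\|Y_\tau\|>H$ with conditional probability at least $0.3$.
\end{proof}

\subsection{Consensus}\label{sec:cons}
\begin{lemma}\label{lm:lin}
Let Assumptions~\ref{as:obj}--\ref{as:kappa} hold, with either schedule, and put $r_t=y_t-\gamma_tY_t$. For $p<\kappa$ with $p\le2$,
\[
\E\|r_t\|^p\le C\alpha_t^p\qquad\text{and}\qquad\E\|y_t\|^p\le C\gamma_t^p.
\]
In particular, $y_t\to0$ in probability. If $U_n\equiv U$ and $\zeta_t\equiv0$, then $\E\|r_t\|^p\le C(\alpha_t\gamma_t)^p$ for all $p<\kappa$.
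\end{lemma}
\begin{proof}
By \eqref{eq:dis}, $r_{t+1}=A_tr_t+f_t$, where
\[
f_t=-\alpha_tP\big(\nabla\overline U(x_t)+\zeta_t\big)+(\gamma_t-\gamma_{t+1})Y_{t+1}.
\]
We have $|\gamma_t-\gamma_{t+1}|\le C\alpha_t\gamma_t$ and $\|P\nabla\overline U(x_t)\|\le C(1+\|y_t\|)$. If $U_n\equiv U$, the latter bound improves to $C\|y_t\|$. Put $\delta_t=\alpha_t$ in the general case and $\delta_t=\alpha_t\gamma_t$ in the special case, and let $q=p\wedge1$. Lemma~\ref{lm:Y}(i) gives $[f_t]_p\le C(\delta_t^q+\alpha_t^q[r_t]_p)$. Since $\Pi_{t,s+1}$ is independent of $f_s$,
\[
[r_t]_p\le C\lambda^t+C\sum_{s<t}\lambda^{t-s}\big(\delta_s^q+\alpha_s^q[r_s]_p\big).
\]
As $\delta_{t+1}/\delta_t\to1$ and $\alpha_t\to0$, the finite numbers $k_t=[r_t]_p/\delta_t^q$ satisfy $k_t\le C+o(1)\max_{s<t}k_s$. They are therefore bounded. The bound on $y_t$ follows since $\alpha_t\le C\gamma_t$.
\end{proof}

\begin{theorem}\label{th:cons}
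Let Assumptions~\ref{as:obj}--\ref{as:slow} hold. Then $\|y_t\|=o(t^{1/\kappa-1/2+\delta})$ a.s.\ for every $\delta>0$. If $\kappa<\infty$, then $\limsup_t t^{1/2-1/\kappa}\|y_t\|=\infty$ a.s. In particular, the agents reach consensus a.s.\ if and only if $\kappa>2$.
\end{theorem}
\begin{proof}
The moment bounds, Markov's inequality and the Borel--Cantelli lemma give, for every $\delta>0$,
\begin{equation}\label{eq:ras}
\|Y_t\|=o(t^{1/\kappa+\delta}),\qquad\|r_t\|=o(t^{1/(\kappa\wedge2)-1+\delta})\quad\text{a.s.}
\end{equation}
This proves the first claim. For $\kappa<\infty$ it also gives $\|r_t\|=o(t^{1/\kappa-1/2})$. By Lemma~\ref{lm:Y}(iii), given $\HH_{2^j}$, the norm $\|Y_t\|$ exceeds $(j2^j)^{1/\kappa}$ somewhere in $(2^j,2^{j+1}]$ with probability at least $c/j$. By the conditional Borel--Cantelli lemma this happens for infinitely many $j$. At those times $t^{1/2-1/\kappa}\gamma_t\|Y_t\|\ge cj^{1/\kappa}/\sqrt{\log j}\to\infty$.
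\end{proof}

\subsection{Classical Results}\label{sec:gm}
The next assumption collects Assumptions 7--11 of \cite{skpm}.
\begin{assumption}\label{as:gm}
We have $\min U=0$, $U(x)\to\infty$ as $\|x\|\to\infty$, and $\inf(\|\nabla U\|^2-\Delta U)>-\infty$. For large $\|x\|$, the ratio $\|\nabla U(x)\|/\|x\|$ lies between two positive constants, and
\[
\liminf_{\|x\|\to\infty}\frac{\langle\nabla U(x),x\rangle}{\|\nabla U(x)\|\,\|x\|}\ge\Big(\frac{4d-4}{4d-3}\Big)^{1/2}.
\]
The probability measures proportional to $e^{-U(x)/\e}dx$ have a weak limit $\pi$ as $\e\to0$.
\end{assumption}
The measure $\pi$ is carried by the global minima. We need the following case of \cite[Theorem 4]{gm}, which is restated in \cite[Theorem 1]{skpm}. The constant $C_0$ depends only on $U$ and is defined after (2.3) in \cite{gm}.
\begin{theorem}[\cite{gm}]\label{th:gm}
Let $U\in C^2$ satisfy Assumption~\ref{as:gm}, and let $z_{t+1}=z_t-a_t(\nabla U(z_t)+\xi_t)+\tilde a_tg_t$ with $z_0$ deterministic. Suppose that $a_t=A/t$ and $\tilde a_t^2=B/(t\log\log t)$ for large $t$, with $B/A>C_0$. Suppose that $g_t$ is standard Gaussian and independent of $\mathcal G_t=\sigma(\xi_s,g_s:s<t)$, that $\E[\|\xi_t\|^2|\mathcal G_t]\le C$, and that $\|\E[\xi_t|\mathcal G_t]\|\le Ca_t^\delta$ for some $\delta>0$. Then $z_t$ converges in law to $\pi$.
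\end{theorem}

\section{Main Results}\label{sec:main}
By Lemma~\ref{lm:lin}, each $x_n(t)$ has the same weak limits as $\ox_t$, so it suffices to study the average. We first treat the schedule of \cite{skpm}, and then larger steps.

\subsection{Step Sizes of Order $1/t$}
The threshold depends on how far $\nabla U$ is from being linear. For $\theta\in(0,1]$ put $\kappa_\theta=2\theta/(2+\theta)$, and consider the condition that, for some matrix $Q$,
\begin{equation}\label{eq:hold}
\|\nabla U(x)-\nabla U(x')-Q(x-x')\|\le C\|x-x'\|^\theta\quad\text{for all }x,x'.
\end{equation}
Assumption~\ref{as:obj} implies \eqref{eq:hold} with $\theta=1$, and $\kappa_1=2/3$.

\begin{lemma}\label{lm:pos}
Let Assumptions~\ref{as:obj}--\ref{as:slow} and \ref{as:gm} hold, together with \eqref{eq:hold}. If $\kappa>\kappa_\theta$ and $c_\gamma^2/(Nc_\alpha)>C_0$, then $\ox_t$ converges in law to $\pi$.
\end{lemma}
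\begin{proof}
The functions $\nabla U_n-\nabla U$ are bounded and Lipschitz, hence $\theta$-H\"older. The linear part in \eqref{eq:hold} cancels on averaging over the agents, so $\|R_t\|\le C\|y_t\|^\theta$. The sequence $R_t$ need not be bounded, so we spread its effect over time. Set
\[
v_0=0,\qquad v_t=-\frac1t\sum_{s<t}(s+1)\alpha_sR_s,\qquad z_t=\ox_t-v_t.
\]
Then $v_{t+1}=v_t-v_t/(t+1)-\alpha_tR_t$, and \eqref{eq:avg} becomes
\begin{equation}\label{eq:z}
z_{t+1}=z_t-\alpha_t\big(\nabla U(z_t)+b_t+\oz_t\big)+\gamma_t\ow_t,
\end{equation}
where $b_t=\nabla U(z_t+v_t)-\nabla U(z_t)-v_t/((t+1)\alpha_t)$. This term is $\HH_t$-measurable, and $\|b_t\|\le C\|v_t\|$.

Choose $q\in(2/(2+\theta),1]$ with $q\theta<\kappa$, and $\delta\in(0,1)$ with $q(1-\delta+\theta/2)>1$. By Lemma~\ref{lm:lin},
\[
\E\Big(\sum_{t\ge1}t^{\delta-1}\|y_t\|^\theta\Big)^q\le C\sum_{t\ge1}t^{-q(1-\delta+\theta/2)}<\infty.
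\]
Hence $\sum_{s<t}\|y_s\|^\theta=O(t^{1-\delta})$ a.s., and $\sup_tt^\delta\|b_t\|<\infty$ a.s.

We finish by truncation, as in \cite[Lemma 5]{skpm}. Let $z^m_t$ solve \eqref{eq:z} from $z_0$, with $b_t$ replaced by $b_t\mathbf 1\{t^\delta\|b_t\|\le m\}$. Theorem~\ref{th:gm} applies to $z^m_t$ with $g_t=\sqrt N\ow_t$, $A=c_\alpha$ and $B=c_\gamma^2/N$. The processes $z^m$ and $z$ coincide for all time on an event whose probability tends to one as $m\to\infty$. Thus $z_t$ converges in law to $\pi$. So does $\ox_t$, because $v_t\to0$ a.s.
\end{proof}

\begin{remark}
The condition in \cite{skpm} is written without the factor $N$. We include it because $\ow_t$ has covariance $I_d/N$.
\end{remark}

We now construct scalar objectives showing that $\kappa_\theta$ is sharp. Let $W\in C^2(\R)$ be such that $W''$ and $W'(x)-\mu x$ are bounded, for some $\mu>0$. Let $a$ be the smallest zero of $W'$, and suppose that $W'>0$ on an interval $(a,a^\dagger)$. Take any $\eta>0$ and any $K>0$ larger than all zeros of $W'$, and put
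\begin{equation}\label{eq:ex}
U=W+\varphi,\qquad\varphi(K)=0,\qquad\varphi'(x)=\eta\Big(\big(1+(x-K)_+^2\big)^{\theta/2}-1\Big).
\end{equation}
Then $\varphi'\ge0$ and $0\le\varphi''\le\eta$. Also $\varphi'$ is $\theta$-H\"older, since $\varphi''(x)\le\eta\theta(x-K)^{\theta-1}$ for $x>K$. Thus $U$ satisfies \eqref{eq:hold}, and it has the same critical points and critical values as $W$.

The functions $U_n'(x)-\varphi'(x)-\mu x$ are bounded and Lipschitz. Therefore
\begin{equation}\label{eq:split}
U'(\ox_t)+R_t=W'(\ox_t)+J_t+e_t,\qquad J_t=\frac1N\sum_n\varphi'(x_n(t))\ge0,\qquad|e_t|\le C(1\wedge\|y_t\|).
\end{equation}
The entries of $y_t$ sum to zero, so the largest is at least $\|y_t\|/N$, and
\begin{equation}\label{eq:kick}
J_t\ge\frac1N\varphi'\big(\ox_t+\|y_t\|/N\big).
\end{equation}
A large burst of disagreement thus pushes the average to the left, whatever its direction.

\begin{lemma}\label{lm:neg}
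Let Assumptions~\ref{as:obj}--\ref{as:slow} hold with $U$ as in \eqref{eq:ex}. If $\kappa=\kappa_\theta$, then $\ox_t\to a$ in probability. If $\kappa<\kappa_\theta$, then $\ox_t\to-\infty$ a.s.
\end{lemma}
\begin{proof}
\emph{Step 1: removing the small terms.} Put
\[
v_t=\frac1t\sum_{s<t}(s+1)\big(\gamma_s\ow_s-\alpha_s\oz_s-\alpha_se_s\big),\qquad u_t=\ox_t-v_t.
\]
As in \eqref{eq:z},
\begin{equation}\label{eq:u}
u_{t+1}=u_t-\alpha_t\big(W'(u_t)+J_t+b_t\big),\qquad|b_t|\le C|v_t|.
\end{equation}
The contribution of $\oz$ to $v_t$ tends to zero in mean square, and a.s.\ by the martingale strong law. Lemma~\ref{lm:lin} gives $\E|e_t|\le Ct^{-c}$. So the contribution of $e$ tends to zero in mean, and a.s.\ by Kronecker's lemma. For the Gaussian contribution $v_t'$, the martingale $tv'_t$ has variance $O(t^2/\log\log t)$. Hence, for large $S$ and all $\delta>0$,
\begin{equation}\label{eq:gauss}
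\PP\big(\max_{S\le t\le2S}|v'_t|>\delta\big)\le2\exp(-c\delta^2\log\log S).
\end{equation}
It follows that $\E|v_t|\to0$. Taking $\delta$ large and $S=2^j$ shows that $\sup_t|v_t|<\infty$ a.s. For large $t$, \eqref{eq:u} gives
\begin{equation}\label{eq:uup}
u_{t+1}\le(1-\mu\alpha_t)u_t+C\alpha_t(1+|v_t|)-\alpha_tJ_t,
\end{equation}
and therefore $\sup_t\E(u_t)_+<\infty$.

\emph{Step 2: upper bound when $\kappa=\kappa_\theta$.} In this case $1/\kappa=1/\theta+1/2$. For large $T$, let $\ell=\lfloor\log\log T\rfloor$ and $T_0=\lfloor2^{-\ell-1}T\rfloor$. The interval $[T_0,T]$ is covered by $\ell+2$ blocks $[S,2S]$, $S=2^iT_0$, on which $\log\log S\sim\ell$. By Step 1 and a union bound in \eqref{eq:gauss}, $\max_{T_0\le t\le T}|v_t|\to0$ in probability.

Fix $B_1>0$. On each of the first $\ell$ blocks, apply Lemma~\ref{lm:Y}(iii) with $k=S$ and $H=2B_1(2S)^{1/\theta}/\gamma_{2S}$. This level is of order $S^{1/\kappa}\ell^{1/2}$, so it is exceeded with conditional probability at least $c\ell^{-\kappa/2}$. The probability that this fails on every block is at most $(1-c\ell^{-\kappa/2})^\ell\to0$. Moreover $\|r_s\|=o(s^{1/\theta})$ a.s., by \eqref{eq:ras}. So w.h.p.\ there is a time $s\in(T_0,T)$ with $\|y_s\|\ge B_1s^{1/\theta}$.

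Fix $a_+\in(a,a^\dagger)$ and put $\delta=W'(a_+)>0$. Take $B>a_+$ large, with $W'(B)\ge\delta$. Suppose that such a time $s$ exists, that $u_{T_0}\le B$, and that $|b_t|\le\delta$ and $|v_t|\le1$ on $[T_0,T]$. Then
\[
u_{t+1}\le F_t(u_t)-\alpha_tJ_t,\qquad F_t(u)=u-\alpha_t(W'(u)-\delta).
\]
For large $t$ the map $F_t$ is increasing, with $F_t(B)\le B$ and $F_t(a_+)=a_+$. Thus $u_t\le B$ throughout, and once $u_t\le a_+$, this remains true up to time $T$. If $u_s>a_+$, then $\ox_s\ge a-1$. For large $T$, \eqref{eq:kick} then gives $\alpha_sJ_s\ge cB_1^\theta$, with $c$ independent of $B_1$. Choosing $cB_1^\theta\ge B-a_+$ forces $u_{s+1}\le a_+$. In either case $u_T\le a_+$. We conclude that $\limsup_T\PP(u_T>a_+)\le C/B$, and $B$ is arbitrary.

\emph{Step 3: lower bound when $\kappa=\kappa_\theta$.} Fix $a_-<a$ and let $Z_t=(a_--u_t)_+$. There is $\mu'>0$ such that $-U'(u)\ge\mu'(a_--u)$ for $u\le a_-$. Also $J_t\le\varphi'(u_t)+C|v_t|+C\|y_t\|^\theta$. For $t$ beyond some $t_1$, the map $u\mapsto u-\alpha_tU'(u)$ is increasing, so \eqref{eq:u} yields
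\[
Z_{t+1}\le(1-\mu'\alpha_t)Z_t+C\alpha_t\big(|v_t|+\|y_t\|^\theta\big).
\]
With $\omega=\mu'c_\alpha$, iteration gives
\[
Z_T\le CT^{-\omega}Z_{t_1}+C\sum_{s=t_1}^{T-1}\Big(\frac sT\Big)^\omega\frac{|v_s|+\|r_s\|^\theta+\gamma_s^\theta\|Y_s\|^\theta}{s}.
\]
The sum involving $v_s$ tends to zero in mean. Next, choose $q$ with $1/(1+\theta)<q<\kappa/\theta=2/(2+\theta)$. By Lemma~\ref{lm:lin}, $\sum_s\|r_s\|^\theta/s$ has a finite $q$-th moment. So the sum involving $r_s$ tends to zero a.s., by dominated convergence. For the remaining sum $\Sigma_T$, use Lemma~\ref{lm:Y}(ii) and $\kappa/\theta+\kappa/2=1$:
\[
\E[1\wedge\Sigma_T]\le C\sum_{s=t_1}^{T-1}\Big(\frac sT\Big)^{\omega\kappa/\theta}\frac1{s(\log\log s)^{\kappa/2}}\longrightarrow0.
\]
Thus $Z_T\to0$ in probability. With Step 2, this proves the first claim.

\emph{Step 4: the case $\kappa<\kappa_\theta$.} Choose $\chi$ with $\frac1\theta\vee(\frac1\kappa-1)<\chi<\frac1\kappa-\frac12$. For $S=2^j$ put $H=2(2S)^\chi/\gamma_{2S}$. Then $H^\kappa\le S^{1-\delta}$ for some $\delta>0$ and all large $S$. Cut $(S,2S]$ into pieces of length $\lceil H^\kappa\rceil$. By Lemma~\ref{lm:Y}(iii), the probability that $\|Y_s\|\le H$ on all of them is at most $\exp(-cS^\delta)$. By the Borel--Cantelli lemma and \eqref{eq:ras}, a.s.\ every late block contains a time $s$ with $\|y_s\|\ge s^\chi$.

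Since $v_t$ is bounded a.s., \eqref{eq:uup} provides a finite random $B$ such that, for large $t$, the distance $Z_t=B-u_t$ is nonnegative and
\[
Z_{t+1}\ge(1-\mu\alpha_t)Z_t+\alpha_tJ_t.
\]
At a time $s$ as above, either $\ox_s\le-s^\chi/(2N)$, or $\alpha_sJ_s\ge cs^{\chi\theta-1}$ by \eqref{eq:kick}. So $Z_{s+1}\to\infty$ along these times. Over two consecutive blocks, $Z_t$ can shrink by at most a constant factor. Hence $Z_t\to\infty$.
\end{proof}

Call $W$ a \emph{double well} if, in addition to the conditions before \eqref{eq:ex}, $W'$ has exactly three zeros $a<a^\dagger<a^\star$, it changes sign at each of them, and $W(a)>W(a^\star)=0$. The objective \eqref{eq:ex} then satisfies Assumption~\ref{as:gm}, and $\pi$ is the unit mass at $a^\star$. We can now state the main result.

\begin{theorem}\label{th:main}
Let $\beta_t\equiv\beta$, and let Assumptions~\ref{as:noise}--\ref{as:slow} hold.
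\begin{enumerate}
\item[(i)] Suppose $\kappa>2/3$. If the objectives satisfy Assumptions~\ref{as:obj} and \ref{as:gm}, and $c_\gamma^2/(Nc_\alpha)>C_0$, then every $x_n(t)$ converges in law to $\pi$.
\item[(ii)] Suppose $\kappa\le2/3$. There are scalar objectives $U_n\equiv U$ satisfying Assumptions~\ref{as:obj} and \ref{as:gm}, and a non-global local minimum $a$ of $U$, such that every $x_n(t)$ converges in probability to $a$. This holds for all $c_\alpha,c_\gamma>0$ and all initial conditions.
\item[(iii)] Suppose $\kappa<2/3$. There are strongly convex scalar objectives $U_n\equiv U$ satisfying Assumptions~\ref{as:obj} and \ref{as:gm} for which $\ox_t\to-\infty$ a.s.
\end{enumerate}
\end{theorem}
\begin{proof}
Recall that $y_t\to0$ in probability. Part (i) is Lemma~\ref{lm:pos} with $\theta=1$. For (ii), apply Lemma~\ref{lm:neg} to a double well, with $\theta=2\kappa/(2-\kappa)\in(0,1]$. For (iii), apply it to $W(x)=x^2/2$, with $\theta=1$.
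\end{proof}

\begin{remark}
If $\nabla U(x)-Qx$ is bounded, then \eqref{eq:hold} holds for every $\theta$, and Lemma~\ref{lm:pos} needs only $\kappa>0$. In particular, for large $c_\gamma$ the algorithm minimizes the double well $W$ correctly. The objective in (ii) differs from $W$ only beyond the arbitrarily distant point $K$, and there its curvature differs by at most $\eta$.
\end{remark}

\subsection{Larger Step Sizes}
Throughout this subsection, Assumptions~\ref{as:noise} and \ref{as:fast} hold, $2/3<\kappa\le\infty$, and $\zeta_t\equiv0$. We take $U_n\equiv U$ as in \eqref{eq:ex}, with $\theta=1$ and $W$ a double well. Put
\[
D=W(a^\dagger)-W(a),\qquad\sigma_1=\nu+D/\Theta,\qquad\sigma_2=3\nu\kappa/2.
\]
Near time $T$, the Gaussian noise needs about $T^{\sigma_1}$ iterations to leave the well at $a$, while bursts return the average to it about every $T^{\sigma_2}$ iterations. The next two lemmas let us compare these times rigorously.

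Given $\sigma\in(\nu,1)$, let $T_0=T-\lceil T^\sigma\rceil$ and $I=[T_0,T]$. Write $\alpha,\gamma,\e$ for $\alpha_T,\gamma_T,\e_T$. The ratios $\alpha_t/\alpha$, $\gamma_t/\gamma$ and $\e_t/\e$ tend to one uniformly on $I$, and $e^{1/\e}=T^{1/\Theta}$. Put $g_t=\gamma_t\ow_t$, a centered Gaussian variable of variance $2\alpha_t\e_t$.

\begin{lemma}\label{lm:win}
The sequence $\{\ox_t\}$ is tight. In each case below there are $u_t,b_t$, $t\in I$, such that $u_{T_0}=\ox_{T_0}$ and $\max_I(|u_t-\ox_t|+|b_t|)\to0$ in probability.
\begin{enumerate}
\item[(i)] If $\sigma<\sigma_2$, they satisfy $u_{t+1}=u_t-\alpha_t(U'(u_t)+b_t)+g_t$.
\item[(ii)] If $\sigma<\sigma_2+\nu/2$, they satisfy $u_{t+1}=u_t-\alpha_t(W'(u_t)+J_t+b_t)+g_t$. Moreover, $\max_I\|r_t\|\le T^\nu$ w.h.p.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $q\in(2/3,\kappa\wedge1)$, so that $(\alpha_t\gamma_t)^q=o(\alpha_t)$. The function $\Phi(x)=(1+x^2)^{q/2}$ is $q$-H\"older and has bounded first and second derivatives. For large $t$ we have $|x-\alpha_tU'(x)|\le(1-\mu\alpha_t)|x|+C\alpha_t$. Hence \eqref{eq:avg} and Lemma~\ref{lm:lin} give
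\[
\E\Phi(\ox_{t+1})\le(1-c\alpha_t)\E\Phi(\ox_t)+C\big(\alpha_t+\gamma_t^2+(\alpha_t\gamma_t)^q\big).
\]
So $\E\Phi(\ox_t)$ is bounded, which proves tightness.

Let $\Gamma_t=\|y_t\|$ in case (i) and $\Gamma_t=1\wedge\|y_t\|$ in case (ii). We claim that
\begin{equation}\label{eq:block}
\max_{I'}\ \alpha\sum_{t\in I'}\Gamma_t\to0\quad\text{in probability},
\end{equation}
where $I'$ ranges over the subintervals of $I$ with $\lceil1/\alpha\rceil$ points. For $p<\kappa$, Lemmas~\ref{lm:Y} and \ref{lm:lin} give
\[
\E\sum_{t\in I}\big(\|r_t\|^p+\|\alpha\gamma Y_t\|^p\big)\le CT^{\sigma-3\nu p/2}.
\]
In case (i), choose $p$ to make this exponent negative. Then $\max_I\|r_t\|\to0$ in probability, and $\max_I\alpha\gamma\|Y_t\|\le T^{-\omega}$ w.h.p.\ for small $\omega>0$. In case (ii), choose $p>2/3$ to make the exponent less than $\nu/2$. Then $\max_I\|r_t\|\le T^\nu$ w.h.p., and $\alpha\,\#\{t\in I:\|r_t\|>\delta\}\to0$ in probability for every $\delta>0$. In both cases it suffices to prove \eqref{eq:block} with $\alpha\Gamma_t$ replaced by $\alpha\gamma\|Y_t\|\wedge T^{-\omega}$, for a small $\omega\in(0,\nu)$.

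Let $m=\lceil\log^2T\rceil$ and $\widetilde Y_t=Y_t-\Pi_{t,t-m}Y_{t-m}$. By \eqref{eq:geo}, $\max_I\|Y_t-\widetilde Y_t\|\le1$ w.h.p. We may therefore use $X_t=\alpha\gamma\|\widetilde Y_t\|\wedge T^{-\omega}$ instead. These variables are independent along each residue class modulo $m$, and $\E X_t\le C(\alpha\gamma)^q=o(\alpha)$. Put $\Lambda=T^\omega/m$. H\"older's inequality over the $m$ classes, together with $e^z\le1+2z$ on $[0,1]$, gives
\[
\E\exp\Big(\Lambda\sum_{I'}X_t\Big)\le\exp\Big(2\Lambda\sum_{I'}\E X_t\Big)=e^{o(\Lambda)}.
\]
Thus $\PP(\sum_{I'}X_t>\delta)\le e^{-\delta\Lambda/2}$ for large $T$. A union bound over at most $T$ intervals proves \eqref{eq:block}.

In case (i), set $v_{T_0}=0$ and $v_{t+1}=(1-\alpha_t)v_t-\alpha_tR_t$. In case (ii), use $e_t$ from \eqref{eq:split} in place of $R_t$. Summing a geometric series over blocks bounds $\max_I|v_t|$ by a constant times the maximum in \eqref{eq:block}. Then $u_t=\ox_t-v_t$ satisfies the stated recursion, with $|b_t|\le C|v_t|$.
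\end{proof}

The next lemma is a discrete form of the classical exit estimate \cite{fw}.

\begin{lemma}\label{lm:trap}
Let $f$ be Lipschitz on $\R$ and positive on $(x_0,x_1)$, with $\int_{x_0}^{x_1}f>\Theta(\sigma-\nu)$. Suppose that $u_{t+1}\le u_t-\alpha_t(f(u_t)+b_t)+g_t$ on $I$, and that $\max_I|b_t|\to0$ in probability. Then, for every $\xi>0$,
\[
\PP\big(\min_Iu_t\le x_0,\ u_T>x_0+\xi\big)\to0.
\]
The same holds with $-g_t$ in place of $g_t$.
\end{lemma}
\begin{proof}
After shrinking the interval slightly and decreasing $\xi$, we may assume that $f>0$ on $[x_0,x_1]$ and $x_0+\xi<x_1$. Choose $\delta>0$ and a function $V$ with Lipschitz derivative such that $V(x_0)=0$, $V(x_1)>\Theta(\sigma-\nu)$, $0<V'\le f-2\delta$ on $(x_0,x_1)$, and $V'=0$ elsewhere. Choose $x_2\in(x_0,x_0+\xi)$ and $x_3\in(x_0+\xi,x_1)$ with $V(x_3)-V(x_2)>\Theta(\sigma-\nu)$. Define
\[
z_{T_0}=x_0,\qquad z_{t+1}=x_0\vee\big(z_t-\alpha_t(f(z_t)-\delta)+g_t\big).
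\]
The update is monotone for large $T$. So if $\max_I|b_t|\le\delta$ and $\min_Iu_t\le x_0$, then $u_T\le z_T$. It suffices to show that $z_T\le x_0+\xi$ w.h.p.

Let $F_t=e^{V(z_t)/\e}$, and let $\tau$ be the first time with $z_t>x_3$. We have $V(x_0\vee z)=V(z)$ and $V(z+h)\le V(z)+V'(z)h+Ch^2$. On $\{t<\tau\}$, a Gaussian integral gives, with $f$ and $V'$ evaluated at $z_t$,
\[
\frac{\E[F_{t+1}|\HH_t]}{F_t}\le\exp\Big(-\frac{\alpha_t}\e V'\big(f-\delta-(1+o(1))V'\big)+C\alpha\Big)\le\exp\Big(-\frac{\delta\alpha}{2\e}V'+C\alpha\Big).
\]
For large $T$ this is at most $1-\alpha$ on $[x_2,x_3]$, and at most $1+C\alpha$ on $[x_0,x_2]$. Hence
\[
\E[F_{t+1}|\HH_t]\le(1-\alpha)F_t+C\alpha e^{V(x_2)/\e}\quad\text{on }\{t<\tau\}.
\]
Summing over $t$ gives $\PP(\tau\le T)\le CT^{\sigma-\nu}e^{-(V(x_3)-V(x_2))/\e}\to0$. Iterating gives $\E[F_T;\tau>T]\le Ce^{V(x_2)/\e}$. Since $V(x_0+\xi)>V(x_2)$, Markov's inequality completes the proof.
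\end{proof}

\begin{theorem}\label{th:fast}
In the setting of this subsection, the following hold for every agent and every initial condition.
\begin{enumerate}
\item[(i)] If $\sigma_1<\sigma_2\wedge1$, then $x_n(t)\to a^\star$ in probability.
\item[(ii)] If $\sigma_2<\sigma_1\wedge1$, then $x_n(t)\to a$ in probability.
\end{enumerate}
In particular, let $\kappa<\infty$ and $\nu<2/(3\kappa)$, and put
\[
\Theta^*=\frac{D}{\nu(3\kappa/2-1)}>\frac D{1-\nu}.
\]
The limit is the global minimum when $\Theta>\Theta^*$, and the non-global minimum when $\Theta<\Theta^*$.
\end{theorem}
\begin{proof}
Fix $\xi>0$. We first show that
\begin{equation}\label{eq:conf}
a-2\xi\le\ox_T\le a^\star+2\xi\quad\text{w.h.p.}
\end{equation}
Take $\sigma\in(\nu,\sigma_2\wedge1)$ and $u_t$ from Lemma~\ref{lm:win}(i). If $u_t>a^\star+\xi$ throughout $I$ and $\max_I|b_t|$ is small, then $u_T\le u_{T_0}-cT^{\sigma-\nu}+\sum g_t$. The last sum has variance $O(T^{\sigma-\nu})$, and $u_{T_0}$ is tight. So $\min_Iu_t\le a^\star+\xi$ w.h.p. Lemma~\ref{lm:trap}, with $f=U'$, $x_0=a^\star+\xi$ and $x_1$ large, gives the upper bound in \eqref{eq:conf}. The same argument applied to $-u_t$ gives the lower bound.

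\emph{Proof of (i).} Choose $\sigma\in(\sigma_1,\sigma_2\wedge1)$ with
\[
D<\Theta(\sigma-\nu)<W(a^\dagger)-W(a^\star),
\]
and take $u_t$ from Lemma~\ref{lm:win}(i). We show that $u_t$ reaches $a^\star$ w.h.p. Define $V$ by $V(-\infty)=0$ and $V'=(U'+2\delta)_+$ on $(-\infty,a^\star]$, with $V'$ decreasing linearly to zero on $[a^\star,a^\star+1]$ and vanishing afterwards. As $\delta\to0$, $\sup V\to D$. Fix $\delta>0$ with $\sup V<\Theta(\sigma-\nu)$. For $B>0$ let
\[
z_{T_0}=-B,\qquad z_{t+1}=z_t+h_t,\qquad h_t=-\alpha_t(U'(z_t)+\delta)+g_t.
\]
If $u_{T_0}\ge-B$ and $\max_I|b_t|\le\delta$, then $u_t\ge z_t$ on $I$, by monotonicity.

The function $G(z)=\int_0^ze^{V/\e}$ is convex, with $G'\ge1$. We claim that, for large $T$,
\begin{equation}\label{eq:drift}
\E[G(z_{t+1})-G(z_t)|\HH_t]\ge\delta\alpha/2\quad\text{when }z_t\le a^\star.
\end{equation}
If $V'(z_t)=0$, then $U'(z_t)+\delta\le-\delta$, and convexity gives \eqref{eq:drift}. Otherwise $z_t$ lies in a fixed bounded set. Within distance $\alpha^{1/3}$ of $z_t$ we have $G''\ge(V'(z_t)-o(1))e^{V(z_t)/\e}/\e$. Also $\E[h_t^2\mathbf 1\{|h_t|\le\alpha^{1/3}\}|\HH_t]=2\alpha\e(1+o(1))$. The Taylor remainder of $G$ is nonnegative, so the left side of \eqref{eq:drift} is at least
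\[
\alpha e^{V(z_t)/\e}\big(V'(z_t)-U'(z_t)-\delta-o(1)\big)\ge\delta\alpha/2.
\]

Let $\tau$ be the first time with $z_t\ge a^\star$, or $T$ if there is none in $I$. For $B>|a^\star|$, monotonicity gives $z_\tau\le a^\star+\max_I|g_t|$, so $\E(z_\tau)_+\le C$. Optional stopping in \eqref{eq:drift} yields
\[
\E(\tau-T_0)\le C(1+B)\alpha^{-1}e^{\sup V/\e}=o(T^\sigma).
\]
Letting $B\to\infty$ and using tightness, we get $\max_Iu_t\ge a^\star$ w.h.p. Now apply Lemma~\ref{lm:trap} to $-u_t$, with $f(x)=-U'(-x)$ on $(-a^\star,-a^\dagger)$. It gives $u_T\ge a^\star-\xi$ w.h.p. With \eqref{eq:conf}, this proves (i).

\emph{Proof of (ii).} Choose $\sigma$ with $\sigma_2<\sigma<\sigma_1\wedge1\wedge(\sigma_2+\nu/2)$, and take $u_t$ from Lemma~\ref{lm:win}(ii). Choose $\chi>\nu$ with $\kappa(\chi+\nu/2)<\sigma$. The level $H=2T^\chi/\gamma$ satisfies $H^\kappa=o(T^\sigma)$. Apply Lemma~\ref{lm:Y}(iii) on consecutive pieces of length $\lceil H^\kappa\rceil$, and use the bound on $r_t$ in Lemma~\ref{lm:win}(ii). This gives, w.h.p., a time $s\in(T_0,T)$ with $\|y_s\|\ge T^\chi$.

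Let $k_{T_0}=0$ and $k_{t+1}=(1-\mu\alpha_t)k_t+g_t$. Each $k_t$ is centered Gaussian with variance $O(\e)$. If $\max_I|b_t|\le1$, induction gives
\[
u_{t+1}+\alpha_tJ_t\le(u_{T_0})_++C+k_{t+1}.
\]
W.h.p.\ the right side is at most $\log T$ throughout $I$, and $\max_I|u_t-\ox_t|\le1$. On these events, either $u_s\le a$, or \eqref{eq:kick} gives $u_{s+1}\le\log T-cT^{\chi-\nu}\le a$. Thus $\min_Iu_t\le a$ w.h.p. Since $J_t\ge0$ and $D>\Theta(\sigma-\nu)$, Lemma~\ref{lm:trap} applies with $f=W'$ on $(a,a^\dagger)$. It gives $u_T\le a+\xi$ w.h.p. With \eqref{eq:conf}, this proves (ii).
\end{proof}

\begin{remark}
Consider Example~\ref{ex:er} with $q<(N-4)/(2N-4)$, and let $\kappa\in(2,\infty)$ be the index of the mean-square optimal weight. Take $\nu<2/(3\kappa)$ and $D/(1-\nu)<\Theta<\Theta^*$. With that weight, the agents converge to the wrong minimum. With any $\beta<2/N$, we have $\|A_t\|\le1$ and $\rho(2)<1$, so the index is infinite. The same network and schedule then find the global minimum.
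\end{remark}

\section{Conclusions}
Among constant weights for which noise-free averaging converges exponentially, the guarantee of \cite{skpm} extends to its whole class of objectives exactly when averaging is stable in the moment of order $2/3$. Almost sure consensus requires the second moment, so it is not necessary for global optimization. With larger steps, any finite index $\kappa>2/3$ raises the critical cooling constant on the scalar double wells considered here, once $\nu<2/(3\kappa)$. We have not treated the case $\kappa=0$, the boundary $\Theta=\Theta^*$, or larger steps for general multidimensional objectives.

\end{document}
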